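# ON A SINGLE CONTRAST THAT REPLACES δ-NETS AND SIEVES IN DIRECT AND INVERSE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** General risk bounds for dense minimizers of empirical risk require restrictions on the entropy of the class. We show that a different choice of contrast removes them. In the white noise model with an arbitrary bounded operator, any uniformly bounded sequence of sieves with a two-sided margin condition can be replaced by one contrast, independent of $n$, whose unpenalized minimizers attain the best of the sieve bounds. In the direct problem, for any sequence of estimators with maximal risks $R_m(\mathcal F)$, one contrast has dense minimizers with risk at most $Cn^{-1}(1+\max_{m\le n}mR_m(\mathcal F))$ on every subset $\mathcal F$ of the unit ball. Moreover, every bounded convex class has a contrast whose dense minimizer is minimax, globally and locally, within an absolute constant for every $n$. Under sup-norm conditions the results extend to density estimation. We also show that quadratic contrasts do not suffice, and that the comparison with arbitrary estimators fails for general operators.

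**Keywords:** inverse problem, empirical risk minimization, minimum contrast estimator, doubling dimension, optimal stopping.

**Mathematics Subject Classification:** 62G05, 62G07, 62C20.

## 1. INTRODUCTION

We consider estimation of an element $f$ of a separable Hilbert space $H$, such as $L_2(\mathbb R^d)$, from noisy observations of $Af$, where $A:H\to L_2(\mu)$ is a known bounded linear operator. We use the two models of Klemelä and Mammen [8]. In the *density model*, $Y_1,\dots,Y_n$ are i.i.d. with $\mu$-density $Af$, and $\mathbb Y_n(\varphi)=n^{-1}\sum_i\varphi(Y_i)$. In the *white noise model*, one observes $\mathbb Y_n(\varphi)=\langle\varphi,Af\rangle+n^{-1/2}W(\varphi)$, where $W$ is the isonormal process on $L_2(\mu)$.

A *contrast* on a set $\mathcal G\subset H$ is a family of numbers $a_g$ and functions $\varphi_g\in L_2(\mu)$, not depending on $n$, such that

$$\gamma_n(g)=a_g-\mathbb Y_n(\varphi_g)\quad\text{satisfies}\quad \mathbb E_f\gamma_n(g)\ge \mathbb E_f\gamma_n(f),\qquad f,g\in\mathcal G .$$

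It is *strict* if equality forces $g=f$. A *dense minimizer* over $\mathcal F\subset\mathcal G$ is any $\mathcal F$-valued estimator $\hat f$ with $\gamma_n(\hat f)\le\inf_{\mathcal F}\gamma_n+1/n$. The standard example is the $L_2$-risk

$$\|g\|^2-2\,\mathbb Y_n(Qg),\tag{1.1}$$

where $Q=(A^{-1})^*$, so that $\langle Qg,Af\rangle=\langle g,f\rangle$.

By Theorem 1 in [8] (with boundedness conditions in the density model), the minimizer of (1.1) over a $\delta$-net $\mathcal F_\delta$ has squared risk at most a multiple of

$$\delta^2+\frac{\varrho_\delta^2\,(1+\log\#\mathcal F_\delta)}{n},\qquad \varrho_\delta=\max_{c\ne c'\in\mathcal F_\delta}\frac{\|Q(c-c')\|}{\|c-c'\|}.\tag{1.2}$$

The bounds for the dense minimizer need much more. If $\varrho_\delta\asymp\delta^{-a}$ and $\log\#\mathcal F_\delta\asymp\delta^{-p}$, they require $a+p/2<1$, and in the density model $Q$ must preserve positivity. Podlewski and Szkutnik [12] repaired the proof for that model by assuming, in addition, a bracketing form of finite doubling dimension. They remarked that optimality without the regularization provided by a net, under weak entropy conditions, would be surprising.

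There are good reasons for this view, even in direct problems. Birgé and Massart [2] showed that minimum contrast estimators can be suboptimal when the entropy integral diverges, and the usual remedy is a sieve depending on $n$ (cf. [3]). Chatterjee [5] showed that least squares can be far from minimax on a convex set. Optimality beyond the entropy integral condition is known for classes with special structure (cf., e.g., [7]).

We show that these failures are caused by the contrast, and can be avoided while still minimizing over the whole class. Theorem 2.1 merges a sequence of sieves into one contrast, whose dense minimizers attain the best bias–variance bound among the sieves at every sample size. In the white noise model it has the following consequences.

1. For any operator and any bounded infinite class, a dense minimizer attains the infimum of (1.2) over $\delta$, with $\varrho_\delta$ replaced by $\max(1,\varrho_\delta)$ (Proposition 3.1).
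2. In the direct problem, any sequence of estimators is matched by a single contrast on all subsets of the unit ball at once, provided its risk is replaced by a majorant that decreases no faster than $1/n$ (Theorem 3.3).
3. In the direct problem, every bounded convex class has a contrast whose dense minimizer is minimax within an absolute constant, for every $n$ and locally at every point (Theorem 3.4).

In the density model the same holds under sup-norm conditions, with constants depending on them. The rate in the third statement goes back to Le Cam [9] and Birgé [1]. Neykov [11] attained it on convex subsets of $\mathbb R^N$, adaptively to the true point and to the noise level, by a descent through a tree of packings. The new point here is that a minimum contrast estimator attains it.

Our construction uses the representation of proper scoring rules by supergradients of concave functions (cf. [6]). The concave function is the value of an optimal stopping problem, in the spirit of Snell's envelope [13] and Burkholder's method [4]. The chaining, peeling and Fano arguments are standard.

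Section 2 contains the general theorem and its proof. Section 3 derives the three consequences, and Section 4 gives two negative results.

## 2. RESULTS

For $S\subset H$, we write $\dim S\le k$ if every subset of $S$ of finite diameter $R$ is a union of at most $e^k$ sets of diameter at most $R/2$. This is the metric counterpart of assumption 8 in [12]. We impose it on sieves only, never on the class.

A *scheme* consists of a nonempty compact set $S\subset H$ and continuous maps $c\mapsto\alpha_c\in\mathbb R$ and $c\mapsto h_c\in L_2(\mu)$ on $S$. Its criterion and the mean of the criterion are

$$\Gamma_n(c)=\alpha_c-\mathbb Y_n(h_c),\qquad x_f(c)=\mathbb E_f\Gamma_n(c).$$

Fix $\kappa\ge1$. The scheme has *accuracy* $\delta$ at $f$ if there is $c_f\in S$ with $\|c_f-f\|\le\delta$ for which the margin condition

$$\kappa^{-1}\|c-f\|^2-\delta^2\le x_f(c)-x_f(c_f)\le\kappa\|c-f\|^2+\delta^2,\qquad c\in S,\tag{2.1}$$

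holds. For example, the restriction of (1.1) to $S$ has accuracy $\operatorname{dist}(f,S)$, with $\kappa=1$.

In the white noise model, the scheme has *effective dimension* at most $D$ if $c\mapsto W(h_c)$ has continuous paths and

$$\mathbb E\max_{c\in S,\ \|c-c_0\|\le R}W(h_c-h_{c_0})\le R\sqrt D,\qquad c_0\in S,\ R>0.\tag{2.2}$$

By Dudley's theorem (cf. [10, Chapter 11]), this holds with $D=C\Lambda k$ if $k\geq 1$, $\dim S\le k$ and $\|h_c-h_{c'}\|^2\le\Lambda\|c-c'\|^2$. In this model we put $r=2$.

In the density model, we assume that $Af$ is a density bounded by $B$ for every $f\in\mathcal G$, and we fix some $r\ge2$. The scheme has effective dimension at most $D$ if there are $k\ge1$ and $\Lambda>0$ such that $\dim S\le k$, $\Lambda k\le D$ and

$$B\|h_c-h_{c'}\|^2\le\Lambda\|c-c'\|^2,\qquad \|h_c-h_{c'}\|_\infty^r\le\Lambda^{r-1}\|c-c'\|^2,\qquad c,c'\in S.\tag{2.3}$$

Throughout this section, $C$ denotes constants that depend only on $\kappa$ and $r$.

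**Theorem 2.1.** *Let $\mathcal G\subset H$, and let schemes on sets $S_0,S_1,\dots$ be given. Assume that:*

1. *$\mathcal G$ and $\bigcup_jS_j$ are bounded.*
2. *The $j$th scheme has effective dimension at most $2^j$.*
3. *The $j$th scheme has accuracy $\delta_j(f)$ at each $f\in\mathcal G$, where $\delta_0\ge\delta_1\ge\cdots$ and $\sup_{\mathcal G}\delta_0<\infty$.*

*Then there is a contrast on $\mathcal G$ with the following property. For all $f\in\mathcal G$, $n\ge1$ and $J\ge0$, there is a random variable $\Xi\ge0$ with $\mathbb E_f\Xi\le C2^J/n$ such that, $\mathbb P_f$-almost surely, for all $g\in\mathcal G$,*

$$\|g-f\|^2\le C\Big\{\delta_J(f)^2+\delta_J(g)^2+2^J\big(\gamma_n(g)-\gamma_n(f)\big)_+\Big\}+\Xi.\tag{2.4}$$

*The contrast is strict on $\{f:\delta_j(f)\to0\}$. Dense minimizers exist over every nonempty $\mathcal F\subset\mathcal G$, and each of them satisfies*

$$\sup_{f\in\mathcal F}\mathbb E_f\|\hat f-f\|^2\le C\inf_{J\ge0}\Big\{\sup_{g\in\mathcal F}\delta_J(g)^2+\frac{2^J}{n}\Big\}.\tag{2.5}$$

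A first attempt would be to round $g$ to a minimizer of $x_g$ on each sieve, and to add the criteria with decreasing weights. This corresponds to the concave function $x\mapsto\min x$ on the space $C(S)$ of continuous functions. At its corners, a coarse sieve produces fluctuations of order $n^{-1/2}$, which can hide the contribution of the relevant sieve. We therefore need to smooth the corners at all noise levels at once, without losing accuracy at any point. The next two lemmas do this.

Fix one scheme of effective dimension at most $D$. Subtracting from the criterion its value at a fixed point of $S$ does not affect (2.1)–(2.3). We may thus assume that $\alpha_c$ and $h_c$ vanish at that point.

A *noise* is a random element $\xi$ of $C(S)$ distributed as $s(\Gamma_n-x_f)$ under $\mathbb P_f$, for some $s\ge0$, $n\ge1$ and $f\in\mathcal G$. Its *duration* is

$$t=\max\{s^2,s^{r/(r-1)}\}/n.$$

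A *strategy* draws finitely many noises $\xi_1,\xi_2,\dots$ in succession. The parameters of $\xi_i$ are a measurable, countably valued function of $\xi_1,\dots,\xi_{i-1}$, and the durations $t_i$ are bounded. The strategy has outcome $M=\sum_i\xi_i$ and duration $T=\sum_it_i$. Put $\eta=1/(4\kappa)$.

**Lemma 2.2.** *For $c_0\in S$ and $z\in C(S)$, let*

$$\Phi(z)=\max_{c\in S}\{z(c_0)-z(c)-\eta\|c-c_0\|^2\}.$$

*There is $C_0=C_0(\kappa,r)$ such that $\mathbb E\Phi(M)\le C_0D\,\mathbb ET$ for every strategy.*

*Proof.* *Step 1.* Suppose that $T\le\tau$ for a constant $\tau>0$, and let $N(R)=\max\{|M(c)-M(c_0)|:\|c-c_0\|\le R\}$. We claim that

$$\big(\mathbb EN(R)^6\big)^{1/6}\le CR\sqrt{D\tau}\qquad\text{if }R^2\ge D\tau.\tag{2.6}$$

In the white noise model, append one more noise, of duration $\tau-T$. Successive conditioning in the characteristic function shows that the new outcome is distributed as $\sqrt\tau\,W(h_\cdot)$. Now (2.6) follows from Jensen's inequality, (2.2) and the equivalence of moments of Gaussian seminorms (cf. [10, Chapter 3]).

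In the density model, let $\psi(z)=\max(z^2,|z|^r)$. For $c,c'\in S$, put $u=\|c-c'\|^2/\Lambda$ and $v=(h_c-h_{c'})/\Lambda$. By (2.3), $\mathbb E_fv(Y_1)^2\le u$ and $\|v\|_\infty^r\le u$. Hence

$$\log\mathbb E_f\exp\{z(v(Y_1)-\mathbb E_fv(Y_1))\}\le2u\psi(z),\qquad z\in\mathbb R.$$

Indeed, if $|z|\|v\|_\infty\le1$, the inequality $e^x\le1+x+x^2$ for $|x|\le 1$ bounds the left side by $z^2u$. Otherwise the left side is at most $2|z|\|v\|_\infty\le2|z|^ru$.

For a noise of duration $t\le\tau$, we have $s^2/n\le t$ and $s^r/n^{r-1}\le t\tau^{r-2}$. Therefore

$$\log\mathbb E\exp\Big\{\frac{z(\xi(c)-\xi(c'))}{\Lambda\tau}\Big\}\le2nu\,\psi\Big(\frac{sz}{n\tau}\Big)\le\frac{2ut}{\tau^2}\psi(z).$$

The corresponding exponential supermartingale and the bound $T\le\tau$ give, for $z,y>0$,

$$\mathbb P\Big(|M(c)-M(c')|>2\|c-c'\|^2\frac{\psi(z)}z+\frac{\Lambda\tau y}z\Big)\le2e^{-y}.\tag{2.7}$$

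The set $\{c\in S:\|c-c_0\|\le R\}$ has nested partitions into at most $e^{ki}$ cells of diameter at most $2^{1-i}R$, for $i\ge0$. Pick a point in each cell, starting with $c_0$, and link it to the point of the parent cell. At level $i\ge1$ there are at most $e^{ki}$ links, each of length at most $2^{2-i}R$.

Apply (2.7) to these links, with $y$ replaced by $(k+1)i+y$ and with

$$z=z_04^{i/r},\qquad z_0=\sqrt{\Lambda k\tau}/R\le1.$$

Then $\psi(z)/z\le z_04^{i(r-1)/r}$. Since $M$ is continuous, with probability at least $1-2e^{-y}$,

$$N(R)\le R\sqrt{\Lambda k\tau}\sum_{i\ge1}4^{-i/r}(32+2i+y)\le CR\sqrt{D\tau}\,(1+y).$$

This proves (2.6).

*Step 2.* Still assuming $T\le\tau$, let $a\ge1$ and $R_0=a\sqrt{D\tau}$. Then

$$0\le\Phi(aM)\le aN(R_0)+\sum_{i\ge1}\big(aN(2^iR_0)-\eta4^{i-1}R_0^2\big)_+.$$

By (2.6) and the inequality $(x-y)_+\le x^3/y^2$, the $i$th summand has $L_2(\mathbb P)$-norm at most $C2^{-i}R_0^2$. Thus

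$$\big(\mathbb E\Phi(aM)^2\big)^{1/2}\le Ca^2D\tau.\tag{2.8}$$

*Step 3.* Consider any strategy. For $m\in\mathbb Z$, let $M_m$ be the sum of those $\xi_i$ for which $2^{m-1}<t_1+\dots+t_i\le2^m$, and let $p_m=\mathbb P(T>2^{m-1})$.

Whether step $i$ is the first to take the accumulated duration above $2^{m-1}$ is known before $\xi_i$ is drawn. Conditionally on the past at that moment, $M_m$ is the outcome of a strategy of duration at most $2^m$. If there is no such step, then $M_m=0$. So (2.8) gives

$$\big(\mathbb E\Phi(aM_m)^2\big)^{1/2}\le Ca^2D2^m\sqrt{p_m}.$$

Let $w_i=(1-2^{-1/4})2^{-i/4}$ for $i\ge0$; these weights sum to one. On the event $\{2^{m-1}<T\le2^m\}$ we have $M=\sum_{i\ge0}M_{m-i}$, and convexity yields $\Phi(M)\le\sum_iw_i\Phi(M_{m-i}/w_i)$. Two applications of the Cauchy–Schwarz inequality give

$$\mathbb E\Phi(M)\le CD\sum_{i\ge0}\frac1{w_i}\sum_m2^{m-i}\sqrt{p_{m-i}\,p_m}\le CD\sum_{i\ge0}\frac{2^{-i/2}}{w_i}\sum_m2^mp_m.$$

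The series in $i$ converges, and $\sum_m2^mp_m\le4\,\mathbb ET$. □

**Lemma 2.3.** *There is a concave, nondecreasing function $\Psi:C(S)\to\mathbb R$, with $\Psi(x+a)=\Psi(x)+a$ for constants $a$, such that for all $x\in C(S)$ and $c_0\in S$,*

$$\min_c\{x(c)-\eta\|c-c_0\|^2\}\le\Psi(x)\le\min_cx(c),\tag{2.9}$$

*and, for every noise $\xi$ of duration $t$,*

$$\Psi(x)\le\mathbb E\Psi(x+\xi)+C_0Dt.\tag{2.10}$$

*Proof.* Let $\Psi_0(x)=\min x$ and

$$\Psi_l(x)=\inf\{\mathbb E\Psi_{l-1}(x+\xi)+C_0Dt\},$$

where the infimum is over all noises of duration $t\le l$. By (2.6), $\mathbb E\|\xi\|_\infty$ is bounded over these noises. By induction, each $\Psi_l$ is finite, concave, nondecreasing and commutes with the addition of constants. Hence it is 1-Lipschitz. The zero noise shows that $\Psi_l\le\Psi_{l-1}$.

The functions under the infimum are 1-Lipschitz on the separable space $C(S)$. So a nearly optimal noise can be selected by a rule that is constant on the cells of a countable Borel partition. Iterating, for every $x$ and $\varepsilon>0$ we obtain a strategy with

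$$\Psi_l(x)+\varepsilon\ge\mathbb E\min(x+M)+C_0D\,\mathbb ET.$$

We have $\mathbb EM(c_0)=0$ and

$$\min(x+M)\ge\min_c\{x(c)-\eta\|c-c_0\|^2\}+M(c_0)-\Phi(M).$$

Lemma 2.2 thus shows that every $\Psi_l$ satisfies (2.9). The limit $\Psi=\lim_l\Psi_l$ has the required properties, with (2.10) following by dominated convergence. □

*Proof of Theorem 2.1.* *Step 1: one scheme.* The function $\Psi$ is concave and continuous, so it has a supergradient $\rho_g$ at each $x_g$, $g\in\mathcal G$:

$$\Psi(x)\le\Psi(x_g)+\rho_g(x-x_g),\qquad x\in C(S).\tag{2.11}$$

Since $\Psi$ is nondecreasing and commutes with the addition of constants, $\rho_g$ is a probability measure on $S$. Define

$$\tilde\gamma_n(g)=\Psi(x_g)+\rho_g(\Gamma_n-x_g).$$

This is a contrast, because (2.11) gives

$$\Delta(f,g):=\mathbb E_f[\tilde\gamma_n(g)-\tilde\gamma_n(f)]=\Psi(x_g)+\rho_g(x_f-x_g)-\Psi(x_f)\ge0.$$

We first compare $\Delta$ with the squared distance. Let $\delta(g)$ be the accuracy at $g$, and put $\bar x_g=x_g-x_g(c_g)$ and $q(c)=\|c-g\|^2/(2\kappa)$. We have $\eta\|c-c_g\|^2\le q(c)+\delta(g)^2/2$. So (2.1), (2.9) with $c_0=c_g$, and (2.11) imply

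$$-\tfrac32\delta(g)^2\le\Psi(\bar x_g-q)\le\Psi(\bar x_g)-\rho_g(q),\qquad\Psi(\bar x_g)\le0.$$

Consequently,

$$|\Psi(\bar x_g)|\le\tfrac32\delta(g)^2,\qquad\int\|c-g\|^2\,d\rho_g(c)\le3\kappa\,\delta(g)^2,$$

and (2.1) then gives $|\rho_g(\bar x_g)|\le C\delta(g)^2$. Now write

$$\Delta(f,g)=\rho_g(\bar x_f)-\rho_g(\bar x_g)+\Psi(\bar x_g)-\Psi(\bar x_f).$$

Apply (2.1) and the triangle inequality to the first term. With $\beta=\delta(f)^2+\delta(g)^2$, we obtain

$$\frac{\|f-g\|^2}{2\kappa}-C\beta\le\Delta(f,g)\le2\kappa\|f-g\|^2+C\beta.\tag{2.12}$$

Next we control the fluctuations. Let $f$ be the true parameter and $\xi=\Gamma_n-x_f$. For $s>0$, put

$$Z(s)=\Psi(x_f)+s\rho_f(\xi)-\Psi(x_f+s\xi).$$

By (2.11) and (2.10),

$$Z(s)\ge0,\qquad\mathbb E_fZ(s)/s\le C_0D\max\{s,s^{1/(r-1)}\}/n.\tag{2.13}$$

Taking $x=x_f+s\xi$ in (2.11) gives $\Delta(f,g)+s(\rho_g-\rho_f)(\xi)\ge-Z(s)$. Also, $\tilde\gamma_n(g)-\tilde\gamma_n(f)=\Delta(f,g)+(\rho_g-\rho_f)(\xi)$. Hence, simultaneously for all $g$,

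$$\tilde\gamma_n(g)-\tilde\gamma_n(f)\ge(1-1/s)\Delta(f,g)-Z(s)/s.\tag{2.14}$$

*Step 2: the contrast.* Apply Step 1 to every scheme, marking the resulting objects with the index $j$, and set

$$\gamma_n=\sum_{j\ge0}2^{-\theta j}\tilde\gamma_{n,j},\qquad\theta=1-\frac1{2r}.$$

By assumptions 1 and 3, (2.1) and (2.9), the quantities $\|x_{g,j}\|_\infty$ and $|\Psi_j(x_{g,j})|$ are bounded uniformly in $g$ and $j$. By (2.2) or (2.3), $\|h_{c,j}\|$, and hence $|\alpha_{c,j}|$, is $O(2^{j/2})$ uniformly in $c$. In the density model we also have $\|h_{c,j}\|_\infty=O(2^{j(1-1/r)})$. In both models $\mathbb E_f\|\Gamma_{n,j}\|_\infty=O(2^{j(1-1/r)})$.

Since $\theta>1-1/r\ge1/2$, the series defines a contrast that does not depend on $n$. Its strictness on $\{f:\delta_j(f)\to0\}$ follows from (2.12).

Almost surely, the sequence $(\Gamma_{n,j})_j$ belongs to the separable Banach space with norm $\sum_j2^{-\theta j}\|x_j\|_\infty$. Each $\gamma_n(g)$ is a 1-Lipschitz affine function of this sequence, with intercept bounded uniformly in $g$. So $\inf_{\mathcal F}\gamma_n$ is finite and equals the infimum over a fixed countable subset of $\mathcal F$. Measurable dense minimizers therefore exist.

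*Step 3: the inequality.* Choose $K=K(\kappa,r)\ge2$ with $K^{-1}\sum_{i\ge1}2^{-i/(2r)}\le1/(16\kappa^2)$. Use (2.14) at level $j$ with

$$s_j=1\ \ (j<J),\qquad s_J=2,\qquad s_j=K2^{-(j-J)(1-1/r)}\ \ (j>J).$$

Summation gives

$$2^{\theta J}\big(\gamma_n(g)-\gamma_n(f)\big)\ge\frac12\Delta_J(f,g)-\frac1K\sum_{j>J}2^{-(j-J)/(2r)}\Delta_j(f,g)-\Xi',$$

where $\Xi'=\sum_j2^{-\theta(j-J)}Z_j(s_j)/s_j$ does not depend on $g$. By (2.12) and assumption 3, the right side is at least

$$\frac{\|f-g\|^2}{8\kappa}-C\big(\delta_J(f)^2+\delta_J(g)^2\big)-\Xi'.$$

For $j>J$ we have $\max\{s_j,s_j^{1/(r-1)}\}\le K2^{-(j-J)/r}$. Hence (2.13) yields

$$\mathbb E_f\Xi'\le C_0K\,\frac{2^J}n\sum_{j\ge0}2^{-|j-J|/(2r)}\le C\,\frac{2^J}n.$$

This proves (2.4), with $\Xi=8\kappa\Xi'$. Taking $g=\hat f$ gives (2.5). □

## 3. CLASSES AND OPERATORS MEETING THE ASSUMPTIONS

A one-point sieve is admissible at every level, with accuracy equal to the distance from that point. We use such sieves to fill the first few levels where necessary.

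**Proposition 3.1.** *Let $\mathcal F$ be bounded and infinite. Let $\mathcal F_\delta$, $0<\delta\le\bar\delta$, be finite $\delta$-nets of $\mathcal F$, contained in a common bounded subset of the domain of $Q$. In the white noise model, let $\Lambda_\delta=\max(1,\varrho_\delta^2)$. In the density model, fix $r$ and let $\Lambda_\delta\ge1$ satisfy (2.3) on $\mathcal F_\delta$ with $h_c=2Qc$. Then there is a strict contrast on $\mathcal F$ whose dense minimizers satisfy, for all $n$,*

$$\sup_{f\in\mathcal F}\mathbb E_f\|\hat f-f\|^2\le C(r)\inf_\delta\Big\{\delta^2+\frac{\Lambda_\delta(1+\log\#\mathcal F_\delta)}n\Big\}.$$

*Proof.* The risk (1.1) on $\mathcal F_\delta$ has accuracy $\delta$ and effective dimension at most $D_\delta=C\Lambda_\delta(1+\log\#\mathcal F_\delta)$. As $\mathcal F$ is infinite, $D_\delta\to\infty$ when $\delta\to0$. At level $j$, take a net with $D_\delta\le2^j$ whose $\delta$ is at most twice the infimum of such values and no larger than the one chosen before. Then apply (2.5). □

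If $\Lambda_\delta=O(\delta^{-2a})$ and $\log\#\mathcal F_\delta=O(\delta^{-p})$, the risk is $O(n^{-2/(2+2a+p)})$ for all $a,p\ge0$. By Corollaries 1 and 2 in [8], this is the minimax rate in the white noise model for their convolution and Radon examples, at every positive smoothness.

In the density model, suppose that the nets are $\delta$-separated, that $\|Qc\|_\infty$ is uniformly bounded on them, and that $\varrho_\delta=O(\delta^{-a})$ with $a>0$. Then (2.3) holds with $\Lambda_\delta=O(\delta^{-2a})$ and $r=\max(2,1+1/a)$. Positivity of $Q$, convergence of the entropy integral and finite doubling dimension of $\mathcal F$ are not needed.

The schemes need not come from (1.1), and $A$ need not be invertible. For instance, all linear regularization methods are covered.

**Proposition 3.2.** *In the white noise model, every bounded class $\mathcal F$ has a contrast whose dense minimizers satisfy, for all $n$ and with an absolute constant $C$,*

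$$\sup_{f\in\mathcal F}\mathbb E_f\|\hat f-f\|^2\le C\inf_V\Big\{\sup_{f\in\mathcal F}\|VAf-f\|^2+\frac{1+\|V\|_{HS}^2}n\Big\},$$

*where the infimum is over Hilbert–Schmidt operators $V:L_2(\mu)\to H$.*

*Proof.* By weak compactness, some $V_j$ minimizes $\sup_{\mathcal F}\|VAf-f\|$ subject to $4\|V\|_{HS}^2\le2^j$. Denote the minimum by $b_j$. Let $S_j$ be the closure of $V_jA\mathcal F$, which is compact, and let $\Gamma_n(c)=\|c\|^2-2\mathbb Y_n(V_j^*c)$. The Cauchy–Schwarz inequality gives (2.2) with $D=2^j$. For $c_f=V_jAf$ we have $x_f(c)-x_f(c_f)=\|c-c_f\|^2$, so (2.1) holds with $\kappa=2$ and $\delta^2=2b_j^2$. Apply (2.5). □

For the rest of this section we consider the *direct problem*, in which $H=L_2(\mu)$ and $A$ is the identity. In the density model we assume that

$$B^{-1}\le f\le B,\qquad\|f-g\|_\infty^r\le B\|f-g\|^2,\qquad f,g\in\mathcal G.\tag{3.1}$$

The second condition holds, for large $B$, on a Hölder ball of any order $\alpha\in(0,1]$ on $[0,1]^d$, with $r=2+d/\alpha$. Constants are now absolute in the white noise model, and depend only on $B$ and $r$ in the density model. In both models, the Kullback–Leibler divergence between the laws of the data under $f$ and $g$ is at most $Cn\|f-g\|^2$.

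**Theorem 3.3.** *Consider the direct problem. Let $\mathcal G$ be the unit ball of $H$ in the white noise model, or a set of densities satisfying (3.1) in the density model. Let $T_1,T_2,\dots$ be arbitrary estimators for the sample sizes $1,2,\dots$, and put $R_m(\mathcal F)=\sup_{f\in\mathcal F}\mathbb E_f\|T_m-f\|^2$. Then there is one contrast on $\mathcal G$ such that, for every nonempty $\mathcal F\subset\mathcal G$ and every $n$, the dense minimizers over $\mathcal F$ satisfy*

$$\sup_{f\in\mathcal F}\mathbb E_f\|\hat f-f\|^2\le\frac Cn\Big(1+\max_{m\le n}mR_m(\mathcal F)\Big).\tag{3.2}$$

If $mR_m(\mathcal F)$ is nondecreasing, the bound equals $C(R_n(\mathcal F)+1/n)$. Any rate $n^{-a}$ with $0<a\le1$ that $(T_m)$ attains on any class is also attained by the dense minimizer over that class. Thus an estimator that adapts to a family of smoothness classes, countable or not, yields one contrast with the same polynomial rates on all of them.

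For the next theorem, let $\mathbb B(f,R)$ be the closed ball with centre $f$ and radius $R$. Call a set *$\varepsilon$-separated* if its distinct points are at distance at least $\varepsilon$. For a constant $L$, let $\mathcal H(f,\varepsilon)$ be the supremum of the log-cardinalities of $\varepsilon$-separated subsets of $\mathcal F\cap\mathbb B(f,L\varepsilon)$, and define

$$\varepsilon_n(f)=\inf\{\varepsilon>0:\mathcal H(f,\varepsilon)\le n\varepsilon^2\}.$$

Let $R_n^*(\cdot)$ denote the minimax squared risk over a class.

**Theorem 3.4.** *There are constants $L$ and $C$ such that the following holds in the direct problem. Let $\mathcal F$ be bounded and convex, and let it satisfy (3.1) in the density model. Then there is a contrast on $\mathcal F$ whose dense minimizers satisfy, for all $n$ and all $f\in\mathcal F$,*

$$\mathbb E_f\|\hat f-f\|^2\le C\varepsilon_n(f)^2\le C^2R_n^*\big(\mathcal F\cap\mathbb B(f,\varepsilon_n(f))\big)\le C^2R_n^*(\mathcal F).$$

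Both theorems use sieves of finite doubling dimension whose mesh varies from place to place.

**Lemma 3.5.** *Let $G_0\supset G_1\supset\cdots$ be subsets of $H$, and let $e_i=2^{-i}e_0$, where $e_0>0$ and $\operatorname{diam}G_0\le e_0$. Suppose that, for some $k\ge1$ and every $i$, each $e_i$-separated subset of $G_i$ of diameter at most $8e_i$ has at most $\exp(k)$ points. Then there is a compact set $S\subset\overline{G_0}$ with $\dim S\le6k$ and $\operatorname{dist}(g,S)\le e_i$ for all $i$ and $g\in G_i$.*

*Proof.* Put $N_{-1}=\emptyset$. Obtain $N_i$ from $N_{i-1}$ by adding a maximal collection of points of $G_i$ that keeps the set $e_i$-separated. Every point of $G_i$ is then within $e_i$ of $N=\bigcup_iN_i$.

Let $E\subset N$ have diameter $R>0$, and choose $l\ge2$ with $4e_l\le R<8e_l$. The points of $E$ added at stage $l$ or later belong to $G_l$, so they are covered by at most $\exp(k)$ balls of radius $e_l$. At most $\exp(k)$ points of $E$ were added at each of the stages $l-1$ and $l-2$. At most one point of $E$ belongs to $N_{l-3}$, because that set is $8e_l$-separated. Hence $\dim N\le k+\log4\le3k$.

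In particular, $N$ is totally bounded, and its closure $S$ is compact. A subset of $S$ of diameter $R>0$ lies in the closure of a subset of $N$ of diameter at most $2R$. Halving twice gives $\dim S\le6k$. □

Suppose that for $k=1,2,4,\dots$ we have compact sets $S^{(k)}\subset\overline{\mathcal G}$ with $\dim S^{(k)}\le Ck$. Fix $f_0\in\mathcal G$, and use the risk (1.1) on

$$S_j=\{f_0\}\cup\bigcup_{k\le c_12^j}S^{(k)}.$$

A union of $N$ sets has dimension at most the largest of their dimensions plus $\log N$. So, for a small constant $c_1$, the $j$th scheme has effective dimension at most $2^j$. In the density model this uses (3.1), which extends to $\overline{\mathcal G}$ by uniform convergence.

Theorem 2.1 now gives a contrast with the following property. For every $k$, every $f\in\mathcal F\subset\mathcal G$ and every dense minimizer over $\mathcal F$,

$$\|\hat f-f\|^2\le C_1\big\{\operatorname{dist}(f,S^{(k)})^2+\operatorname{dist}(\hat f,S^{(k)})^2\big\}+\Xi,\qquad\mathbb E_f\Xi\le Ck/n.\tag{3.3}$$

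*Proof of Theorem 3.3.* For $k=1,2,4,\dots$, put $e_0=\max(4,\operatorname{diam}\mathcal G)\sqrt k$ and

$$G_i=\{f\in\mathcal G:\ 4^l\,\mathbb E_f\|T_{4^l}-f\|^2\le k\ \text{ for }0\le l\le i\}.$$

For $f\in G_i$, Markov's inequality gives $\mathbb P_f(\|T_{4^i}-f\|\ge e_i/2)\le1/4$.

Take $N$ points of $G_i$ that are $e_i$-separated and have diameter at most $8e_i$. At sample size $4^i$ they can be identified with error probability at most $1/4$, while their mutual divergences are at most $C4^ie_i^2\le Ck$. Fano's inequality gives $\frac34\log N\le Ck+\log2$. Lemma 3.5 thus provides sets $S^{(k)}$ with $\dim S^{(k)}\le Ck$, and hence a contrast satisfying (3.3).

Given $\mathcal F$ and $n$, let $k$ be the least power of two that is at least $1+\max_{m\le n}mR_m(\mathcal F)$; we may assume this number is finite. Let $4^i\le n<4^{i+1}$. Then $\mathcal F\subset G_i$, so both squared distances in (3.3) are at most $e_i^2\le Ck/n$. This proves (3.2). □

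*Proof of Theorem 3.4.* We may assume that $\mathcal F$ has more than one point. Take $\mathcal G=\mathcal F$ and $e_0=2\operatorname{diam}\mathcal F$. For $k=1,2,4,\dots$, let $G_i$ consist of those $g\in\mathcal F$ for which every $e_i$-separated subset of $\mathcal F\cap\mathbb B(g,8e_i)$ has at most $\exp(k)$ points.

A contraction towards a point of $\mathcal F$ maps $\mathcal F$ into itself. Therefore $\mathcal F=G_0\supset G_1\supset\cdots$, and $\mathcal H(f,\cdot)$ is nonincreasing. Lemma 3.5 gives sets $S^{(k)}$ and a contrast satisfying (3.3). Neither the contrast nor $C_1$ depends on $L$. Choose $L\ge16$ with $16C_1/L^2\le1/2$.

Let $\varepsilon>\varepsilon_n(f)$, so that $\mathcal H(f,\varepsilon)\le n\varepsilon^2$. If $n\varepsilon^2<\log2$, then convexity forces $\mathcal F\subset\mathbb B(f,\varepsilon)$, and $\|\hat f-f\|\le\varepsilon$.

Otherwise, take a power of two $k\ge1$ with $n\varepsilon^2\le k\le2n\varepsilon^2$. For $g\in\mathcal F$, put $\varepsilon'=\max(\varepsilon,2\|g-f\|/L)$. We claim that $\operatorname{dist}(g,S^{(k)})\le2\varepsilon'$. This is clear if $\varepsilon'>e_0$. If not, choose $i$ with $\varepsilon'\le e_i<2\varepsilon'$. Then $\mathbb B(g,8e_i)\subset\mathbb B(f,Le_i)$ and $\mathcal H(f,e_i)\le k$. Hence $g\in G_i$, which proves the claim.

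Applying the claim to $f$ and $\hat f$ in (3.3), we get

$$\|\hat f-f\|^2\le8C_1\varepsilon^2+\tfrac12\|\hat f-f\|^2+\Xi,\qquad\mathbb E_f\Xi\le C\varepsilon^2.$$

Letting $\varepsilon\downarrow\varepsilon_n(f)$ proves the first inequality of the theorem.

Now let $0<\varepsilon<\varepsilon_n(f)$. There is an $\varepsilon$-separated subset of $\mathcal F\cap\mathbb B(f,L\varepsilon)$ with $N\ge2$ points and $\log N>n\varepsilon^2$. Contract it towards $f$ with ratio $\lambda=c_2/L$, where $c_2\le1$ is a small constant. The new points lie in $\mathcal F\cap\mathbb B(f,\varepsilon)$ and are $\lambda\varepsilon$-separated, and their divergences from $\mathbb P_f$ are at most $\frac18\log N$.

By Fano's inequality (or Pinsker's, if $N=2$), every test among these points has maximal error probability at least $1/5$. The minimax risk over them is therefore at least $\lambda^2\varepsilon^2/20$. Letting $\varepsilon\uparrow\varepsilon_n(f)$ proves the second inequality. The third is obvious. □

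## 4. TWO NEGATIVE RESULTS

Both examples are finite-dimensional white noise models. We write the data as $Y=Af+\sigma G$, where $\sigma=n^{-1/2}$ and $G$ is a standard Gaussian vector.

The first example shows that Theorem 3.4 cannot be obtained by reweighting least squares, even with weights that depend on $n$.

**Proposition 4.1.** *For every large $n$ there is a compact convex set $\mathcal F\subset\mathbb R^N$ such that, in the direct problem, $R_n^*(\mathcal F)\le C\sqrt{\log n/n}$, while for every positive definite matrix $U$ the minimizer of $\langle U(Y-g),Y-g\rangle$ over $\mathcal F$ has maximal risk at least $1/2$.*

*Proof.* Let $N=n^3$ and $a=n^{-1/4}$. Let $\mathcal F$ be the convex hull of the unit $\ell_1$-ball and $\mathbb B(0,a)$. By Maurey's sampling argument, the $\ell_1$-ball has $\delta$-nets of log-cardinality $O(\delta^{-2}\log N)$. These are $(\delta+a)$-nets of $\mathcal F$, so (1.2) gives the bound on $R_n^*(\mathcal F)$.

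Let $j=\lfloor a^2N/4\rfloor$. Let $\lambda_j$ be the $j$th largest eigenvalue of $U$, and let $P$ be the projection onto the span of $j$ leading eigenvectors. Some coordinate vector $f$ satisfies $\|Pf\|^2\le j/N\le a^2/4$. Take it as the true parameter.

The functional $\langle U(Y-\hat f),\cdot\rangle$ attains its maximum over $\mathcal F$ at $\hat f$. Suppose that $\langle\hat f,f\rangle>a$. Then any representation of $\hat f$ as a convex combination of signed coordinate vectors and a point of $\mathbb B(0,a)$ gives positive weight to $f$. So the maximum is also attained at $f$, and

$$\langle Y-\hat f,U(f-z)\rangle\ge0\qquad\text{whenever }\|z\|\le a.$$

Take $z=Pf+\frac a2\lambda_jU^{-1}PG/\|PG\|$. The deterministic vector $w=U(f-Pf)/\lambda_j$ has norm at most one, and we obtain

$$0\le\Big\langle\sigma G+f-\hat f,\ w-\frac a2\frac{PG}{\|PG\|}\Big\rangle\le\sigma\langle G,w\rangle-\frac{a\sigma}2\|PG\|+3.$$

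Since $a\sigma\sqrt j\asymp\sqrt n$, the probability of this event tends to zero, uniformly in $U$. Hence $\|\hat f-f\|\ge1-a$ with probability tending to one. □

The second example shows that Theorem 3.3 does not extend to general operators.

**Proposition 4.2.** *For every large $n$ there are an invertible operator $A$ on $\mathbb R^{1+n}$, a compact subset $\mathcal F\ni0$ of the unit ball, and estimators $T_m$ with $\max_{m\le n}mR_m(\mathcal F)\le Cn^{3/4}$, such that every contrast on $\mathcal F$ satisfies*

$$\mathbb P_0\big(\gamma_n(g)\le\gamma_n(0)\text{ for some }g\in\mathcal F\text{ with }\|g\|\ge\tfrac12\big)\ge\tfrac18.$$

*For a strict contrast, the same holds with $\gamma_n(g)<\gamma_n(0)$, so every exact minimizer has risk at least $1/32$ at $f=0$.*

*Proof.* Put $\ell=n^{-1/8}$, $A(y_0,v)=(\sigma y_0,v)$ and

$$\mathcal F=\{0\}\cup\{(\tfrac12,v):v\in\mathbb R^n,\ \|v\|=\ell\}.$$

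Let $T_m=(\frac12,0)$ if the squared norm of the last $n$ coordinates of the data exceeds $n/m+\ell^2/2$, and let $T_m=0$ otherwise. That squared norm has variance at most $2n/m^2+4\ell^2/m$. By Chebyshev's inequality,

$$R_m(\mathcal F)\le\ell^2+\min\Big\{1,\frac{8n^{3/2}}{m^2}+\frac{16n^{1/4}}m\Big\}\le n^{-1/4}+\frac{Cn^{3/4}}m.$$

Let $E$ be the set of data vectors at which $\gamma_n(0)<\gamma_n(g)$ for all nonzero $g\in\mathcal F$. For a strict contrast, use $\le$ instead. In either case $E$ is convex, and by the definition of a contrast it contains no point $Ag$ with $g\in\mathcal F\setminus\{0\}$.

Suppose that $\mathbb P(\sigma G\in E)>7/8$. Then the symmetric convex set $E'=E\cap(-E)$ has probability greater than $3/4$. It contains the open ball of radius $\sigma$ about zero, since otherwise it would lie in a slab of probability less than $0.69$. For large $n$ it also contains a point $(y_0,v)$ with $|y_0|\le\sigma$ and $\|v\|\ge1/2$, because such points have probability greater than $1/4$.

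For large $n$ we have $\lambda=\ell/\|v\|<1/4$. Thus

$$A(\tfrac12,\lambda v)=\lambda(y_0,v)+(1-\lambda)(y_1,0)\qquad\text{with }|y_1|<\sigma.$$

This point belongs to $E'\subset E$, a contradiction. □

The class in Proposition 4.2 is not convex. We do not know whether every convex class admits a rate-minimax dense minimizer for every operator. Our risk bounds also assume that $f$ belongs to the class over which one minimizes, and the construction gives no efficient algorithm. Within these limits, the regularizing effect of a $\delta$-net can be built into the contrast once, for all sample sizes.
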